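\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\overline{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\kmin}{\mathit{k}-min}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Spatial extreme values with many users:\\ the $\Gamma$-limit of the random assignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal assignment of $n$ users to $n$ servers in a bounded subset of $\R^d$ when each response time is the sum of a continuous latency and an independent noise. The noise may lie in any extreme value domain of attraction of index less than one, and is scaled so that both terms matter. We prove that the total cost, viewed as a function of the spatial distribution of the assigned pairs, $\Gamma$-converges in probability to a convex functional. The limit is a regularized optimal transport problem in which every location carries one additional real coordinate. It gives integral formulas for where users are served, and it contains both the $\zeta(2)$ limit and the Schr\"odinger problem. For Fr\'echet noise with tail exponent $\alpha>1$, quadratic latency and bounded densities, we show that a positive fraction of the assignment condenses on the graph of a deterministic map if and only if $d>2\alpha$.
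\end{abstract}

\section{Introduction}

Classical extreme value theory describes how small the minimum of many independent variables is. When the variables are attached to points in space, one also wants to know where the minimum occurs. Garc\'ia Trillos, Murray and Sanz-Alonso \cite{GMS} studied this question for one user who sends a request to $n$ servers. They identified the $\Gamma$-limit of the response times, derived integral formulas for the locations of the first $k$ responders, and proposed to view the law of the first location as a regularization of the Dirac mass at the point of least latency. They left the treatment of the other Fisher--Tippett--Gnedenko types open.

This paper considers the same system under full load. There are $n$ users $x_1,\dots,x_n$ and $n$ servers $y_1,\dots,y_n$ in the closure of a bounded domain $D\subset\R^d$. In the basic example, server $j$ answers user $i$ in time
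\begin{equation}\label{eq:basic}
c_{ij}=g(x_i,y_j)+\frac{n}{\lambda(x_i,y_j)}\,\xi_{ij},
\end{equation}
where $g$ is a latency, $\lambda$ is a processing rate, and the $\xi_{ij}$ are independent standard exponentials. Each user needs $k$ servers, each server can take $k$ users, and the total time is to be minimized. Users now compete, so the minimization no longer splits into independent extreme value problems. Without noise this is the Monge--Kantorovich problem. With $g=0$ and $\lambda=k=1$ it is the random assignment problem, whose cost per user tends to $\zeta(2)$.

Our first contribution is to compute the $\Gamma$-limit of this problem, for noise of each of the three types. The limit is an optimal transport problem with a local convex penalty, posed on $\D\times(0,\infty)$ in place of $\D$. The second is a description of the minimizers, which extends the integral formula of \cite{GMS} for the first responder. The third is a sharp condensation theorem. For heavy-tailed noise in high dimension, part of the assignment is not spread out at all, however strong the noise is.

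The results are stated in Subsection \ref{ssec:main}. Subsection \ref{ssec:related} discusses earlier work, Subsection \ref{ssec:app} gives some applications, and Subsection \ref{ssec:outline} outlines the proofs.

\subsection{Main results}\label{ssec:main}

The following assumptions hold throughout. The integer $k\ge1$ is fixed. The empirical measures of the users and of the servers converge weakly to probability measures $\mu$ and $\nu$ on $\D$. The functions $g:\D^2\to\R$ and $\lambda:\D^2\to(0,\infty)$ are continuous. The costs are
\[
c_{ij}=g(x_i,y_j)+U_n(w_{ij}),
\]
where the \emph{weights} $w_{ij}$ are independent exponentials with rates $\lambda(x_i,y_j)/n$. The functions $U_n:(0,\infty)\to\R$ are nondecreasing and satisfy
\begin{equation}\label{eq:Un}
\int_0^{\sqrt n}|U_n(w)-U(w)|\,e^{-cw}\,dw\to0\qquad\text{for every }c>0,
\end{equation}
where $U$ is one of the following profiles, listed with its generalized inverse $N$:
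\[
\begin{array}{lll}
\text{Weibull, }\alpha>0: & U(w)=w^{1/\alpha}, & N(t)=t_+^\alpha,\\[2pt]
\text{Gumbel:} & U(w)=\log w, & N(t)=e^t,\\[2pt]
\text{Fr\'echet, }\alpha>1: & U(w)=-w^{-1/\alpha}, & N(t)=(-t)^{-\alpha}\text{ for }t<0,\quad N(t)=\infty\text{ for }t\ge0.
\end{array}
\]
We put $h(p)=\int_0^pU(w)\,dw$, which is strictly convex. The model \eqref{eq:basic} is the case $U_n(w)=U(w)=w$.

\begin{rem}\label{rem:DA}
Let $F$ be a distribution function in a domain of attraction for minima, with extreme value index $\gamma<1$ and quantile function $Q$. For suitable $a_n>0$ and $b_n$, the functions $U_n(w)=(Q(1-e^{-w/n})-b_n)/a_n$ converge pointwise to one of the three profiles. Drees' inequality \cite[Theorem B.2.18]{dHF} bounds $|U_n(w)|$ on $(0,\sqrt n]$ by $C_\eta(1+w^{-\gamma-\eta}+w^{-\gamma+\eta})$ for every $\eta>0$ and large $n$, so \eqref{eq:Un} holds. Our setting therefore covers the noise $(\xi_{ij}-b_n)/a_n$ with $\Prob(\xi_{ij}>t)=(1-F(t))^{\lambda(x_i,y_j)}$.
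\end{rem}

An \emph{assignment} is a set $M$ of pairs $ij$ in which every user and every server appears exactly $k$ times. Its \emph{plan} is $\pi_M=\frac1n\sum_{ij\in M}\delta_{(x_i,y_j)}$. Plans lie in the space $\mathcal M$ of positive measures of mass $k$ on $\D^2$, which is compact and metrizable in the weak topology. Define the random lower semi-continuous function
\[
\F_n(\pi)=\min\Big\{\frac1n\sum_{ij\in M}c_{ij}\ :\ \pi_M=\pi\Big\},\qquad \pi\in\mathcal M,
\]
with $\min\emptyset=+\infty$.

To describe the limit, let $\rho_k(dr)=r^{k-1}e^{-r}dr/(k-1)!$ be the law of the $k$-th point of a unit Poisson process. Write $(x,r,y,s)$ for the points of $\Omega=(\D\times(0,\infty))^2$, and set
\[
A=\mu\otimes\rho_k,\qquad B=\nu\otimes\rho_k,\qquad m=\lambda(x,y)\,A\otimes B .
\]

\begin{defn}\label{def:E}
A \emph{lifted plan} is a positive measure $P$ on $\Omega$ whose two marginals are $r\,A(dx,dr)$ and $s\,B(dy,ds)$. If $P=p\,m+P^\perp$ is its Lebesgue decomposition, its energy is
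\[
I(P)=\int_\Omega h(p)\,dm+U(\infty)\,P^\perp(\Omega),
\]
with $\infty\cdot0=0$. Thus a singular part is forbidden in the Weibull and Gumbel cases, and is free in the Fr\'echet case. For $\pi\in\mathcal M$ we define
\[
\E(\pi)=\inf\{I(P): P\text{ is a lifted plan whose projection on }(x,y)\text{ is }\pi\}.
\]
\end{defn}

The functional $\E$ does not depend on $g$. It is infinite unless $\pi$ has marginals $k\mu$ and $k\nu$.

\begin{thm}\label{thm:gamma}
The functions $\F_n$ $\Gamma$-converge in probability on $\mathcal M$ to the convex function
\[
\F(\pi)=\int g\,d\pi+\E(\pi).
\]
In particular $\min\F_n\to\min\F$ in probability, and the distance from the plan of any optimal assignment to the set of minimizers of $\F$ tends to zero in probability.
\end{thm}

The minimizers of $\F$ are the projections of the lifted plans that minimize $J(P)=\int g\,dP+I(P)$. Our second result describes them.

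\begin{thm}\label{thm:pot}
There are Borel functions $\phi(x,r)$ and $\psi(y,s)$, nondecreasing in $r$ and $s$, with the following property. A lifted plan minimizes $J$ if and only if it has the form
\[
P=N(\phi+\psi-g)\,m+P^\perp,
\]
where $P^\perp=0$ in the Weibull and Gumbel cases, and $P^\perp$ is concentrated on $\{\phi+\psi=g\}$ in the Fr\'echet case.

In the Weibull and Gumbel cases $\F$ therefore has a unique minimizer, namely
\begin{equation}\label{eq:density}
\frac{d\pi}{d\mu\,d\nu}(x,y)=\lambda(x,y)\iint N\big(\phi(x,r)+\psi(y,s)-g(x,y)\big)\,\rho_k(dr)\,\rho_k(ds),
\end{equation}
and almost everywhere
\begin{equation}\label{eq:marg}
\int\lambda\,N(\phi+\psi-g)\,dB=r,\qquad \int\lambda\,N(\phi+\psi-g)\,dA=s .
\end{equation}
\end{thm}

\begin{rem}\label{rem:Phi}
Consider the model \eqref{eq:basic} with $k=1$. Let $F_x$ and $G_y$ be the survival functions of $\phi(x,\cdot)$ and $\psi(y,\cdot)$ under $\rho_1$. Then \eqref{eq:density} and the first equation in \eqref{eq:marg} become
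\[
\frac{d\pi}{d\mu\,d\nu}=\lambda\int_\R F_x(t)\,G_y(g-t)\,dt,\qquad
F_x(t)=\exp\Big(-\int\lambda(x,y)\int_{g(x,y)-t}^\infty G_y(u)\,du\,\nu(dy)\Big).
\]
One may think of $\psi$ as a random price that the other users impose on a server. Replacing $G_y$ by the indicator of $(-\infty,0)$ removes this price, and the density reduces to $\lambda$ times the function $\Phi$ of \cite{GMS}.
\end{rem}

For the first two types, $\E$ can be compared with familiar regularizations of optimal transport.

\begin{cor}\label{cor:types}
Let $\pi=\bar p\,\lambda\,\mu\otimes\nu$ have marginals $k\mu$ and $k\nu$.
\begin{enumerate}
\item In the Gumbel case, with $\gamma_E$ denoting Euler's constant,
\[
\E(\pi)=\int\log\bar p\,d\pi+k\Big(2\sum_{i=1}^k\frac1i-2\log k-2\gamma_E-1\Big).
\]
Hence the limiting plan solves the Schr\"odinger problem with kernel $\lambda e^{-g}$.
\item In the Weibull case, with $q=1+1/\alpha$ and $\mathcal D(\pi)=\frac1q\int\bar p^{\,q}\lambda\,d\mu\,d\nu$,
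\[
\mathcal D(\pi)\le\E(\pi)\le\Big(\frac{\Gamma(k+q)}{k^q\,\Gamma(k)}\Big)^2\mathcal D(\pi).
\]
The factor tends to one as $k\to\infty$. For the model \eqref{eq:basic} it equals $(1+1/k)^2$, and $\mathcal D$ is the quadratic regularization.
\end{enumerate}
\end{cor}

The third type behaves differently. In the next theorem, $\delta$ is the strength of the noise relative to the latency.

\begin{thm}\label{thm:cond}
Consider the Fr\'echet case. Suppose that $\mu$ and $\nu$ have bounded Lebesgue densities, and that $g(x,y)=|x-y|^2/(2\delta)$ with $\delta>0$. Then $\F$ has a unique minimizer $\pi$. Its singular part $\pi^\perp$ with respect to $\mu\otimes\nu$ is concentrated on the graph of the gradient of a convex function. Moreover:
\begin{enumerate}
\item If $d\le2\alpha$, then $\pi^\perp=0$ for every $\delta$.
\item If $d>2\alpha$, then $\pi^\perp\ne0$ for every $\delta$. More precisely, with $C$ independent of $\delta$,
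\[
\pi^\perp(\D^2)\ge\int(r-C\delta^\alpha)_+\,\rho_k(dr)\ge k-C\delta^\alpha .
\]
\end{enumerate}
\end{thm}

\subsection{Related work}\label{ssec:related}

\paragraph{Random assignment.} For identically distributed costs of Weibull type, M\'ezard and Parisi \cite{MP} predicted the limiting cost in terms of a cavity equation. Aldous \cite{Ald92,Ald01} proved the $\zeta(2)$ limit for $\alpha=1$. W\"astlund \cite{Was12} proved convergence for $\alpha\ge1$ and Larsson \cite{Lar} for $\alpha<1$. Salez \cite{Sal} showed that the cavity equation has a unique solution for $\alpha>1$. For $\alpha=1$ there are also exact results for rates of product form and for higher degrees; see \cite{BCR,Was10}. Recent work gives a central limit theorem \cite{Mor} and the free energy at positive temperature \cite{Shk}. For unbounded noise with slowly varying quantiles, the leading order of the cost is found in \cite{MS,LT}. None of these models has a spatial latency. On sparse graphs, Enriquez, Liu, M\'enard and Perchet \cite{ELMP} prove local convergence of maximum weight matchings, and they discuss a multi-type extension.

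We have not found the convex problem of Definition \ref{def:E} in this literature, even for $g=0$. It comes from writing the cavity equation for the quantile functions of the cavity fields. In these variables it is the optimality condition of a concave functional, which is a form of displacement convexity \cite{McC}.

Our proofs borrow several ideas. Allowing vacancies at a price, and bracketing the cavity fields by even and odd iterates, are taken from \cite{Was12}. Salez \cite{Sal} closes the bracket in the homogeneous case by an integral identity; the monotonicity inequality \eqref{eq:mono} plays that role here. Completing an almost perfect matching is a standard step \cite{Ald92,Was12}, and we do it with short augmenting paths, as in \cite{FS}.

\paragraph{Regularized transport.} We refer to \cite{Leo} for the Schr\"odinger problem, and to \cite{LMM,CGN} for quadratic and power regularizations. In matching models from economics, regularized transport arises from shocks that depend on the partner only through the partner's type \cite{CS,GS}. Here every pair has its own shock. Matchings perturbed by Gumbel noise are used together with Sinkhorn's algorithm in \cite{Mena}. The inequality \eqref{eq:carlier}, used in the proof of Theorem \ref{thm:cond}, is due to Carlier \cite{Car}.

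\subsection{Applications and extensions}\label{ssec:app}

\subsubsection{Nonlinear objectives}
$\Gamma$-convergence is stable under continuous perturbations. Theorem \ref{thm:gamma} therefore also gives the limit when any weakly continuous function of the plan, such as a congestion cost, is added to the objective. This function need not be convex.

\subsubsection{Recovering the latency}
Adding $u(x)+v(y)$ to $g$ does not change the optimal assignment. In the Weibull and Gumbel cases, with $\lambda$ and $U$ known, the limiting plan determines $g$ up to this ambiguity, $\mu\otimes\nu$-almost everywhere. Indeed, suppose that $g$ and $\tilde g$ give the same plan. By strict convexity they give the same lifted plan $p\,m$. By \eqref{eq:marg} and the upper bound in \eqref{eq:bounds} below, $p>0$ for all large $r$ and $s$. There $N$ is injective, so $g-\tilde g=(\phi-\tilde\phi)+(\psi-\tilde\psi)$, and it suffices to fix a typical pair $(r,s)$.

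\subsubsection{Questions not treated here}
We obtain no rate of convergence. We also do not treat unbounded latencies, or Fr\'echet noise with $\alpha\le1$, for which the profile $U$ is not integrable at zero.

\subsection{Outline}\label{ssec:outline}
Section \ref{sec:prelim} collects convex analytic and combinatorial tools, and solves a diluted problem that lives on a sparse graph. Section \ref{sec:proofs} removes the dilution and proves the main results. Section \ref{sec:example} works out the homogeneous example.

\section{Preliminaries}\label{sec:prelim}

We write $\lambda_\pm$ for the maximum and minimum of $\lambda$, and $\|\cdot\|$ for the supremum norm. Positive constants $c,C$ may change from line to line. ``With high probability'' means with probability tending to one as $n\to\infty$.

\subsection{$\Gamma$-convergence and duality}

\begin{defn}\label{def:gamma}
We say that $\F_n$ $\Gamma$-converges in probability to $\F$ if the following hold for every $\pi\in\mathcal M$.
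\begin{enumerate}
\item For every $a<\F(\pi)$ there is a neighborhood $O$ of $\pi$ with $\Prob(\inf_O\F_n>a)\to1$.
\item For every $a>\F(\pi)$ and every neighborhood $O$ of $\pi$, $\Prob(\inf_O\F_n<a)\to1$.
\end{enumerate}
\end{defn}

This is convergence in probability for the topology of $\Gamma$-convergence used in \cite{GMS}; see \cite[Chapter 10]{DM}. Since $\mathcal M$ is compact, a finite covering argument shows that it implies the convergence of minima and minimizers stated in Theorem \ref{thm:gamma}.

The formula for $I$ makes sense for all finite positive measures on $\Omega$. It defines a convex function that is lower semi-continuous under weak convergence \cite[Section 2]{LMS}. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\int h(p)\,dm\ge-C\qquad\text{whenever }p\ge0\text{ and }\int p\,dm\le k .
\end{equation}
The set of lifted plans is convex and weakly compact, because the marginals are fixed. It contains $p_0m$ with $p_0=rs/(k\lambda)$, which has finite energy. Hence $\E$ is proper, convex and lower semi-continuous, and the infimum defining it is attained when finite. By the Fenchel--Moreau theorem,
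\begin{equation}\label{eq:FM}
\E(\pi)=\sup_{g\in C(\D^2)}\Big\{V(g)-\int g\,d\pi\Big\},\qquad\text{where }V(g)=\min\F=\min J.
\end{equation}

Let $h^*(t)=\sup_{p\ge0}(tp-h(p))\ge0$. Then $h(p)+h^*(t)\ge tp$, with equality exactly when $p=N(t)$. For $\phi\in L^1(rA)$, $\psi\in L^1(sB)$ and $\tau=\phi+\psi-g$, put
\[
J^*(\phi,\psi)=\int\phi\,r\,dA+\int\psi\,s\,dB-\int h^*(\tau)\,dm .
\]
For a lifted plan $P$ of finite energy, the marginal constraints give
\begin{equation}\label{eq:gap}
J(P)-J^*(\phi,\psi)=\int\big(h(p)+h^*(\tau)-\tau p\big)\,dm-\int\tau\,dP^\perp .
\end{equation}

\subsection{Partial assignments}

A \emph{partial assignment} is a set $M$ of pairs, or edges, in which every user and server appears at most $k$ times. It has $z(M)=kn-|M|$ vacancies on each side. Since $w_{ij}$ has density at most $\lambda_+/n$, assumption \eqref{eq:Un} gives, for each fixed $K$,
\begin{equation}\label{eq:UnU}
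\frac1n\sum_{w_{ij}\le K}|U_n(w_{ij})-U(w_{ij})|\to0\quad\text{in }L^1 .
\end{equation}

The next two lemmas let us pass between assignments and partial assignments with bounded weights.

\begin{lem}\label{lem:complete}
For every $\eta>0$ there is $\zeta>0$ such that, for all large $n$, the following holds with probability at least $1-\eta$. For every partial assignment $M$ with $z(M)\le\zeta n$ there is an assignment $M'$ with
\[
|M\triangle M'|\le\eta n,\qquad\sum_{M'}U_n(w_{ij})\le\sum_MU_n(w_{ij})+\eta n .
\]
\end{lem}

\begin{proof}
Let $H$ be the set of edges that are among the $b$ lightest at one of their endpoints, where $b$ is a large constant.

\textbf{Step 1: Expansion.} We claim that with high probability the following holds, together with its mirror image. If $S$ is a nonempty set of users and $T$ is a set of servers with $|T|\le\min(2|S|,2n/3)$, then more than $k|S|$ edges of $H$ join $S$ to the complement of $T$.

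Let $\sigma=|S|/n$, and reveal the $b$ lightest edges of each user of $S$ one at a time. For large $n$, each ends in $T$ with conditional probability at most $u=C_0\sigma/(1+C_0\sigma)$, where $C_0=8\lambda_+/\lambda_-$. So a given pair $(S,T)$ fails with probability at most $[(eb)^ku^{b-k}]^{|S|}$. For a given $|S|$ there are at most $(e/\sigma)^{3|S|}$ pairs. Since $u\le C_0\sigma$ and $u\le C_0/(1+C_0)$, we may fix $b$ so that $(e/\sigma)^3(eb)^ku^{b-k}\le\sigma/2$ for all $\sigma\le 1$. The claim follows from $\sum_{l=1}^n(l/2n)^l\to0$.

\textbf{Step 2: Augmentation.} Suppose that $M$ has $z\ge1$ vacancies. Direct the edges of $H\setminus M$ from users to servers, and those of $M$ from servers to users. A nonempty set $S$ of users meets at most $k|S|$ edges of $M$. By Step 1, it therefore has more than $\min(2|S|,2n/3)$ out-neighbors. A set of servers without vacancies has at least as many out-neighbors as elements.

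Start from the users with a vacancy, of which there are at least $z/k$. Within $C\log(ekn/z)$ steps we reach either a server with a vacancy or more than $2n/3$ users. The same search backwards from the servers with a vacancy reaches either a user with a vacancy or more than $2n/3$ users. In all cases there is a directed path of length at most $C\log(ekn/z)$ from a user with a vacancy to a server with a vacancy. Switching along it lowers $z$ by one. Repeating this, we obtain an assignment $M'$ with $M'\setminus M\subset H$ and $|M\triangle M'|\le\zeta'n$, where $\zeta'=C\zeta\log(1/\zeta)$ for small $\zeta$.

\textbf{Step 3: Cost.} Added edges lie in $H$. At most $k$ edges are removed at each user, and each is at least as heavy as that user's lightest edge, which lies in $H$. So for every $a>0$ the sum of $U_n$ increases by at most
\[
(k+1)\Big(a\zeta'n+\sum_{ij\in H}\big[(|U|-a)_++|U_n-U|\big](w_{ij})\Big).
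\]
For $l\le b$ and large $n$, the $l$-th lightest weight at a vertex has density at most $Cw^{l-1}e^{-\lambda_-w/2}\le Ce^{-cw}$. In particular, all weights in $H$ are below $\sqrt n$ with high probability. We choose $a$ large and then $\zeta$ small, and conclude by \eqref{eq:Un} and Markov's inequality.
\end{proof}

\begin{lem}\label{lem:reroute}
For every $\eta>0$ there is $K$ such that the following holds with high probability. For every assignment $M$ there is a partial assignment $M'$ with all weights at most $K$, with $z(M')\le\eta n$, and with $\sum_{M'}c_{ij}\le\sum_Mc_{ij}+\eta n$.
\end{lem}

\begin{proof}
Partition $\D$ into finitely many cells, so that $g$ oscillates by at most $\eta/(2k)$ on each product of two cells. Let $\zeta>0$ and $u=\lceil\zeta n\rceil$. For large $K$, Chernoff's bound shows that given sets of $u$ users and $u$ servers are joined by more than $ku$ edges of weight at most $K$, except with probability $e^{-cK\zeta^2n}$. There are at most $4^n$ pairs of sets. So we can fix $K\ge1$ such that this holds for all of them with high probability.

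Delete the edges of $M$ heavier than $K$. Each leaves a vacancy at both endpoints, which we label by the pair of cells of the deleted edge. Suppose that some label has at least $ku$ vacancies on each side. They involve at least $u$ users and $u$ servers, and hence there is an unused edge of weight at most $K$ that fills two of them. Add it, and repeat for as long as possible.

At the end at most $C\zeta n$ vacancies remain. Since $U_n$ is nondecreasing, an added edge costs at most $\eta/(2k)$ more than any deleted edge with the same label. Every deleted edge had cost at least $U_n(1)-\|g\|\ge-C$. Here $C$ does not depend on $\zeta$, so a small $\zeta$ proves the lemma.
\end{proof}

\subsection{The diluted problem}

Fix $\eps\in(0,1]$ and $\theta>0$. Put
\[
U_\eps(w)=U(w)+\eps w,\qquad h_\eps(p)=h(p)+\eps p^2/2,\qquad N_\eps(t)=|\{w>0:U_\eps(w)<t\}|.
\]
The function $N_\eps$ is finite and continuous, vanishes at $-\infty$, and is strictly increasing where it is positive. The \emph{diluted problem} is to minimize
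\begin{equation}\label{eq:diluted}
\frac1n\Big(\sum_{ij\in M}c^\eps_{ij}+2\theta z(M)\Big),\qquad c^\eps_{ij}=g(x_i,y_j)+U_\eps(w_{ij}),
\end{equation}
over partial assignments. Almost surely a minimizer $M_n$ uses only edges of the graph $G=\{ij:c^\eps_{ij}<2\theta\}$, whose weights are bounded by $N_\eps(2\theta+\|g\|)$.

For a Borel function $\psi\le\theta$ define
\[
\Lambda_x^\psi(t)=\int\lambda(x,y)\,N_\eps\big(t+\psi(y,s)-g(x,y)\big)\,dB,\qquad
\T\psi(x,r)=\sup\{t\le\theta:\Lambda_x^\psi(t)\le r\}.
\]
Define $\Lambda_y^\phi$ and $\T'\phi$ in the same way, with users and servers exchanged. The function $\Lambda_x^\psi$ is continuous and strictly increasing where it is positive. Consequently
\begin{equation}\label{eq:slack}
\Lambda_x^\psi(\T\psi(x,r))\le r,\quad\text{with equality if }\T\psi(x,r)<\theta .
\end{equation}
The map $\T$ reverses order. By dominated convergence, $\T\psi$ converges pointwise when $\psi$ converges pointwise and $g$ converges uniformly. Also $\T\psi(x,r)=\theta$ for $r\ge R_0:=\lambda_+N_\eps(2\theta+\|g\|)$. Finally, $\T\psi\ge\min(\theta,U(r/\lambda_+)-\theta-\|g\|)$, so $\T\psi$ is integrable for $A$ and for $rA$.

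\begin{prop}\label{prop:diluted}
There are $\phi,\psi$ with $\phi=\T\psi$ and $\psi=\T'\phi$ such that $p=N_\eps(\phi+\psi-g)$ has the following properties.
\begin{enumerate}
\item For every continuous $f$ on $\D^2\times[0,\infty)$, and also for $f=U(w)$,
\begin{equation}\label{eq:LLN}
\frac1n\sum_{ij\in M_n}f(x_i,y_j,w_{ij})\to\int_\Omega\int_0^{p}f(x,y,w)\,dw\,dm\quad\text{in probability.}
\end{equation}
Hence, with $z=k-\int p\,dm$, the minimum of \eqref{eq:diluted} converges in probability to
\[
V_{\eps,\theta}(g):=\int\big(gp+h_\eps(p)\big)\,dm+2\theta z .
\]
\item The projection $\pi_{\eps,\theta}(g)$ of $p\,m$ on $\D^2$ is weakly continuous as a function of $g\in C(\D^2)$.
\item We have
\begin{equation}\label{eq:dualV}
V_{\eps,\theta}(g)=\int\phi\,r\,dA+\int\psi\,s\,dB-\int h_\eps^*(\phi+\psi-g)\,dm .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Step 1: The iteration converges.} Let $\phi_0=\psi_0=\theta$, $\phi_{l+1}=\T\psi_l$ and $\psi_{l+1}=\T'\phi_l$. The even iterates decrease to limits $\phi^+,\psi^+$, and the odd iterates increase to limits $\phi^-\le\phi^+$ and $\psi^-\le\psi^+$. These satisfy $\phi^\pm=\T\psi^\mp$ and $\psi^\pm=\T'\phi^\mp$. Put
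\[
p=N_\eps(\phi^++\psi^--g),\qquad\tilde p=N_\eps(\phi^-+\psi^+-g).
\]
Both are bounded. Since $N_\eps$ is nondecreasing,
\begin{equation}\label{eq:mono}
\begin{split}
0&\le\int(p-\tilde p)\big[(\phi^+-\phi^-)-(\psi^+-\psi^-)\big]\,dm\\
&=\int(\phi^+-\phi^-)\big[\Lambda_x^{\psi^-}(\phi^+)-\Lambda_x^{\psi^+}(\phi^-)\big]\,dA+\int(\psi^+-\psi^-)\big[\Lambda_y^{\phi^-}(\psi^+)-\Lambda_y^{\phi^+}(\psi^-)\big]\,dB .
\end{split}
\end{equation}
Where $\phi^+>\phi^-$ we have $\phi^-<\theta$, so \eqref{eq:slack} gives $\Lambda_x^{\psi^+}(\phi^-)=r\ge\Lambda_x^{\psi^-}(\phi^+)$. Thus the first term on the second line is nonpositive, and so is the second. The nonnegative integrand on the first line therefore vanishes, which means that $p=\tilde p$ almost everywhere.

Taking $s\ge R_0$ gives $N_\eps(\phi^++\theta-g)=N_\eps(\phi^-+\theta-g)$ for almost every $(x,r,y)$. It follows that $\phi^+=\phi^-$ almost everywhere on the set $\{N_\eps(\phi^++\psi^+-g)>0\}$. Likewise $\psi^+=\psi^-$ there. Hence the functions
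\[
p_l=N_\eps(\phi_l+\psi_l-g)
\]
decrease to $p$ along even $l$ and increase to $p$ along odd $l$, almost everywhere. We take $(\phi,\psi)=(\phi^+,\psi^-)$.

For continuous $f\ge0$ on $\D^2$, each integral $\int fp_l\,dm$ is continuous in $g$. So $\int fp\,dm$ is both upper and lower semi-continuous in $g$. This proves part 2.

\textbf{Step 2: Local bounds for $M_n$.} Let $l$ be even. Suppose that the edges of $G$ met in exploring to depth $l$ from the two ends of an edge $ij\in G$ form a tree. Freeze $M_n$ outside this tree. Inside, $M_n$ minimizes $\sum(c^\eps-2\theta)$, with capacity $b_v=k$ at vertices of depth less than $l$ and some capacity $0\le b_v\le k$ at vertices of depth $l$.

Let $C_v(b)$ be the minimum in the subtree below $v$ when $v$ has capacity $b$. Put $\chi_v=\theta+C_v(b_v)-C_v(b_v-1)\le\theta$, with $\chi_v=-\infty$ if $b_v=0$. Using the edge from $v$ to a child $u$ changes the cost by $c^\eps_{vu}-\theta-\chi_u$. So, at depth less than $l$,
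\[
\chi_v=\min\Big(\theta,\ \kmin_{u\text{ child of }v}\,(c^\eps_{vu}-\chi_u)\Big),
\]
where the $k$-th minimum of fewer than $k$ numbers is $+\infty$. The edge $ij$ is used if $c^\eps_{ij}<\chi_i+\chi_j$, and is not used if $c^\eps_{ij}>\chi_i+\chi_j$.

Let $\chi^{(l)}$ be the result of this recursion when it is started from the value $\theta$ at depth $l$. The recursion reverses order, so $\chi^{(l-1)}\le\chi\le\chi^{(l)}$ at $i$ and at $j$.

\textbf{Step 3: The limit.} The graph $G$ has independent edges with probabilities $O(1/n)$. We use the usual branching process approximation for such graphs \cite{BJR}. Explorations to a fixed depth from the ends of one or two given edges are, with high probability, disjoint trees, and they converge jointly to independent Poisson trees. In these trees the children of a user at $x$ form a Poisson process of pairs $(y,w)$ with intensity $\lambda(x,y)\,\nu(dy)\,dw$, restricted to $g+U_\eps(w)<2\theta$. The children of a server are described symmetrically.

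In the Poisson tree, $\chi^{(l)}$ at a user $x$ has the law of $\phi_l(x,r)$ with $r\sim\rho_k$, and similarly at a server. Indeed, by induction, the numbers $c^\eps_{vu}-\chi_u$ below $\theta$ form a Poisson process with cumulative intensity $\Lambda_x^{\psi_{l-1}}$. The $k$-th point of this process, capped at $\theta$, has the stated law.

Ties have probability zero, also in the limit, because $U_\eps$ is strictly increasing. Computing the first two moments, we obtain for continuous $f\ge0$ and any fixed $l$ that
\[
\frac1n\sum_{ij\in G}f(x_i,y_j,w_{ij})\,\mathbf 1\{c^\eps_{ij}<\chi_i^{(l)}+\chi_j^{(l)}\}\to\int_\Omega\int_0^{p_l}f\,dw\,dm
\]
in probability; the $o(n)$ edges whose exploration is not a tree are omitted. By Steps 1 and 2, letting $l\to\infty$ proves \eqref{eq:LLN}. The case $f=U$ follows by truncation, since the expectation of $\frac1n\sum_{w_{ij}<\eta}|U(w_{ij})|$ is at most $\lambda_+\int_0^\eta|U|$.

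\textbf{Step 4: The dual formula.} We have $gp+h_\eps(p)=(\phi+\psi)p-h_\eps^*(\phi+\psi-g)$. By \eqref{eq:slack}, $\int\phi\,p\,dm=\int\phi\,r\,dA-\theta z$, and similarly for $\psi$. This gives \eqref{eq:dualV}.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:pot}}

We obtain the potentials as limits of those of the diluted problem.

\begin{prop}\label{prop:limit}
Let $\eps_j\to0$ and $\theta_j\to\infty$. Then $V_{\eps_j,\theta_j}(g)\to V(g)$. Moreover $V(g)=J^*(\phi,\psi)$ for some Borel functions $\phi\in L^1(rA)$ and $\psi\in L^1(sB)$, nondecreasing in $r$ and $s$. In the Fr\'echet case, $\phi+\psi\le g$ whenever $x\in\supp\mu$ and $y\in\supp\nu$.
\end{prop}

\begin{proof}
Write $\phi_j,\psi_j,p_j,z_j,V_j$ for the objects of Proposition \ref{prop:diluted} with parameters $(\eps_j,\theta_j)$, and let $P_j=p_jm$. Constants below do not depend on $j$.

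\textbf{Step 1: Few vacancies.} By \eqref{eq:dualV} and Young's inequality, $V_j\le\int(gp_0+h_{\eps_j}(p_0))\,dm\le C$, where $p_0=rs/(k\lambda)$. Together with \eqref{eq:jensen}, this gives $z_j\le C/\theta_j$. By \eqref{eq:slack}, the marginals of $P_j$ are dominated by $rA$ and $sB$. So the $P_j$ are tight, and every limit point is a lifted plan.

\textbf{Step 2: Comparison of locations.} For $x,x'\in\D$ let
\[
L=\sup_y\frac{\lambda(x,y)}{\lambda(x',y)},\qquad\omega=\sup_y|g(x,y)-g(x',y)|.
\]
Then $\Lambda_x^{\psi_j}(t-\omega)\le L\Lambda^{\psi_j}_{x'}(t)$, and therefore
\begin{equation}\label{eq:compare}
\phi_j(x',r)\le\phi_j(x,Lr)+\omega .
\end{equation}
The same holds for $\psi_j$. The quantities $L$ and $\omega$ are bounded, and they tend to $1$ and $0$ as $|x-x'|\to0$.

\textbf{Step 3: Uniform bounds.} Choose $R$ such that $P_j(r\le R,\ s\le R)\ge k/2$ for all large $j$. Then $p_j\ge c$ at some point of this set, so $\phi_j(x,R)+\psi_j(y,R)\ge U(c)-\|g\|$ for some $x,y$. We may add a constant to $\phi_j$ and subtract it from $\psi_j$, shifting the caps $\theta_j$ accordingly. This changes neither $p_j$ nor \eqref{eq:dualV}. By \eqref{eq:compare}, we can choose the constant and enlarge $R$ so that
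\[
\phi_j(x,R)\ge-C,\qquad\psi_j(y,R)\ge-C\qquad\text{for all }x,y.
\]
In particular the shifted caps are at least $-C$.

Keeping only $s\ge R$ in \eqref{eq:slack} gives $r\ge cN_{\eps_j}(\phi_j(x,r)-C)$. Hence
\[
\phi_j(x,r)\le C+U_{\eps_j}(Cr)\le C(1+r)^\beta
\]
for some $\beta\ge1$, and likewise for $\psi_j$.

For a lower bound, let $0<u\le1/2$. If $\phi_j(x,u)$ equals its cap for some $x$, then $\phi_j(x,u)\ge-C$ for that $x$. Otherwise \eqref{eq:slack} gives
\[
P_j(r\le u)=\int_0^ur\,\rho_k(dr)\ge c\,u\,m(r\le u).
\]
At most half of this mass has $s>C\log(1/u)$, by the bound on the second marginal. So $p_j\ge cu$ at some point with $r\le u$ and $s\le C\log(1/u)$. At this point
\[
\phi_j(x,u)\ge U(cu)-\|g\|-C(1+\log(1/u))^\beta\ge-C/u .
\]
In either case \eqref{eq:compare} transfers the bound to all $x$. We have shown that
\begin{equation}\label{eq:bounds}
-C(1+1/r)\le\phi_j(x,r)\le C(1+r)^\beta,
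\end{equation}
and the same for $\psi_j$. These bounds are integrable for $r\rho_k(dr)$.

\textbf{Step 4: Compactness.} By Helly's theorem, along a subsequence $\phi_j(x,\cdot)$ converges pointwise for all $x$ in a countable dense set. By \eqref{eq:compare}, $\limsup_j\phi_j(x,r)\le\liminf_j\phi_j(x,r')$ for every $x$ and all $r<r'$. So $\phi_j\to\phi:=\limsup_j\phi_j$ almost everywhere. The function $\phi$ is nondecreasing in $r$ and satisfies \eqref{eq:compare} and \eqref{eq:bounds}. We may also assume that $\psi_j\to\psi$ in the same sense, and that $P_j\to P$ weakly.

Let $\tau_j=\phi_j+\psi_j-g$ and $\tau=\phi+\psi-g$. For each $p\ge0$ we have $h^*_{\eps_j}(\tau_j)\ge\tau_jp-h_{\eps_j}(p)$, so $\liminf_j h^*_{\eps_j}(\tau_j)\ge h^*(\tau)$ almost everywhere. Apply Fatou's lemma and dominated convergence to \eqref{eq:dualV}. Using also $J(P_j)\le V_j$ and lower semi-continuity, we get
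\begin{equation}\label{eq:chain}
V(g)\le J(P)\le\liminf_jV_j\le\limsup_jV_j\le J^*(\phi,\psi).
\end{equation}

In particular $h^*(\tau)$ is finite almost everywhere. In the Fr\'echet case this forces $\tau<0$ almost everywhere. Given $x\in\supp\mu$, $y\in\supp\nu$ and $r,s>0$, there are then points $(x',r',y',s')$ with $\tau<0$, $r'>2r$, $s'>2s$ and $(x',y')$ arbitrarily close to $(x,y)$. By \eqref{eq:compare}, $\tau(x,r,y,s)\le0$.

In all three cases the right side of \eqref{eq:gap} is now nonnegative for every lifted plan of finite energy. So $J^*(\phi,\psi)\le V(g)$, and equality holds throughout \eqref{eq:chain}. The limit $V(g)$ does not depend on the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pot}]
Take $\phi,\psi$ from Proposition \ref{prop:limit}. A lifted plan minimizes $J$ exactly when its energy is finite and both nonnegative terms on the right of \eqref{eq:gap} vanish. This says that $p=N(\tau)$, that $P^\perp=0$ in the Weibull and Gumbel cases, and that $\tau=0$ holds $P^\perp$-almost everywhere in the Fr\'echet case. A lifted plan of this form has finite energy, since $h(p)=\tau p-h^*(\tau)$ is integrable. Equation \eqref{eq:density} is its projection, and \eqref{eq:marg} expresses its marginal constraints.
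\end{proof}

\subsection{Proof of Theorem \ref{thm:gamma}}

Let $\E_n$ denote $\F_n$ for $g=0$, so that $\F_n(\pi)=\E_n(\pi)+\int g\,d\pi$. The last term is continuous, so it suffices to show that $\E_n$ $\Gamma$-converges to $\E$. From now on $g$ ranges over all continuous functions.

\textbf{Step 1: The lower bound.} Fix $g$. Let $\theta_j=j$, and let $K_j\ge1$ be given by Lemma \ref{lem:reroute} for $\eta=j^{-2}$. Put $\eps_j=1/(jK_j)$. Apply that lemma to an optimal assignment, and use the resulting partial assignment in \eqref{eq:diluted}. By \eqref{eq:UnU} and Proposition \ref{prop:diluted}, for each $j$ we have, with high probability,
\[
V_{\eps_j,\theta_j}(g)\le\min\F_n+\frac{k+4}{j}.
\]
By Proposition \ref{prop:limit}, it follows that $\min\F_n\ge V(g)-\eta$ with high probability, for every $\eta>0$.

Now let $a<\E(\pi)$. By \eqref{eq:FM}, there are $g$, $\eta>0$ and a neighborhood $O$ of $\pi$ such that $V(g)-\int g\,d\pi'>a+2\eta$ for all $\pi'\in O$. Since $\E_n(\pi')\ge\min\F_n-\int g\,d\pi'$, this proves the first condition of Definition \ref{def:gamma}.

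\textbf{Step 2: A latency that selects a given plan.} Let $\E(\pi)<a$. It is enough to treat a neighborhood of the form
\[
O=\Big\{\pi':\Big|\int f\,d(\pi'-\pi)\Big|<\eta_0\Big\},
\]
where $f:\D^2\to\R^l$ is continuous. Take any $\eps_j\to0$ and $\theta_j\to\infty$, and fix a large $\kappa$. For $v\in\R^l$ let $g_v=\kappa\,v\cdot f$. The map
\[
v\mapsto\int f\,d\big(\pi_{\eps_j,\theta_j}(g_v)-\pi\big)
\]
is continuous by Proposition \ref{prop:diluted}, and it is bounded by $2k\|f\|$. By Brouwer's theorem it has a fixed point $v_j$. Let $\pi_j,p_j,z_j$ correspond to the latency $g_{v_j}$ and the parameters $(\eps_j,\theta_j)$.

The functions $V$ and $V_{\eps,\theta}$ are $k$-Lipschitz in $g$; for the latter this is inherited from \eqref{eq:diluted}. So the convergence in Proposition \ref{prop:limit} is uniform on the compact set $\{g_v:|v|\le2k\|f\|\}$. As $j\to\infty$,
\begin{align*}
\int h_{\eps_j}(p_j)\,dm+2\theta_jz_j&=V_{\eps_j,\theta_j}(g_{v_j})-\int g_{v_j}\,d\pi_j\\
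&\le\E(\pi)+\int g_{v_j}\,d(\pi-\pi_j)+o(1)=\E(\pi)-\kappa|v_j|^2+o(1).
\end{align*}
By \eqref{eq:jensen}, the integral on the left is at least $-C$, with $C$ independent of $\kappa$. We can therefore fix $\kappa$ so that
\[
\limsup_j\Big|\int f\,d(\pi_j-\pi)\Big|<\frac{\eta_0}2,\qquad z_j\to0,\qquad\limsup_j\int h(p_j)\,dm\le\E(\pi).
\]

\textbf{Step 3: The upper bound.} Let $\eta>0$ be small, and take $\zeta$ from Lemma \ref{lem:complete}. Fix $j$ so large that $z_j<\zeta$, $|v_j|<\eta_0/2$ and $\int h(p_j)\,dm<\E(\pi)+\eta$. Let $M_n$ solve the diluted problem with data $(g_{v_j},\eps_j,\theta_j)$. By \eqref{eq:LLN} and \eqref{eq:UnU}, with high probability
\[
z(M_n)\le\zeta n,\qquad\Big|\int f\,d(\pi_{M_n}-\pi)\Big|<\frac{\eta_0}2,\qquad\frac1n\sum_{M_n}U_n(w_{ij})<\E(\pi)+\eta .
\]
Complete $M_n$ by Lemma \ref{lem:complete}. If $\eta\|f\|<\eta_0/2$ and $\E(\pi)+2\eta<a$, the resulting assignment has its plan in $O$ and shows that $\inf_O\E_n<a$. Hence $\liminf_n\Prob(\inf_O\E_n<a)\ge1-\eta$. Letting $\eta\to0$ proves the second condition. \qed

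\subsection{Proof of Corollary \ref{cor:types}}

The density $p=\bar p\,rs/k^2$ defines a lifted plan that projects to $\pi$. Let $p'm$ be any other such lifted plan.

In the Gumbel case $h(p)=p\log p-p$, and
\[
\int h(p')\,dm=\int p'\log\frac{p'}p\,dm+\int\log\bar p\,d\pi+2\int r\log\frac rk\,\rho_k(dr)-k .
\]
The first term is nonnegative and vanishes for $p'=p$. Since $r\rho_k=k\rho_{k+1}$ and $\int\log r\,d\rho_{k+1}=\sum_{i\le k}1/i-\gamma_E$, part 1 follows.

In the Weibull case $h(p)=p^q/q$. Jensen's inequality in $(r,s)$ gives $\int h(p')\,dm\ge\mathcal D(\pi)$. On the other hand $\int h(p)\,dm=\big(\int(r/k)^q\,d\rho_k\big)^2\mathcal D(\pi)$, which is the upper bound. \qed

\subsection{Proof of Theorem \ref{thm:cond}}

\textbf{Step 1: Structure of the minimizer.} Take $\phi,\psi$ from Proposition \ref{prop:limit}, and restrict $x$ and $y$ to the supports of $\mu$ and $\nu$, where $\phi+\psi\le g$. Define on $\R^d$ the finite convex function
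\[
f(x)=\sup_{y\in\supp\nu,\ s>0}\big\{x\cdot y-\tfrac12|y|^2+\delta\psi(y,s)\big\},
\]
and let $f^*$ be its conjugate. The three functions
\begin{gather*}
a(x,r)=\tfrac12|x|^2-\delta\phi(x,r)-f(x),\qquad b(y,s)=\tfrac12|y|^2-\delta\psi(y,s)-f^*(y),\\
\Delta(x,y)=f(x)+f^*(y)-x\cdot y
\end{gather*}
are nonnegative, and their sum is $\delta(g-\phi-\psi)$. Moreover $a$ and $b$ are nonincreasing in $r$ and $s$. By Theorem \ref{thm:pot}, every minimizer $P$ of $J$ has
\begin{equation}\label{eq:pfrechet}
p=\delta^\alpha(a+b+\Delta)^{-\alpha},\qquad a=b=\Delta=0\quad P^\perp\text{-almost everywhere.}
\end{equation}
Since $\mu$ is absolutely continuous, the projection $\pi^\perp$ of $P^\perp$ is concentrated on the graph of $\nabla f$. This graph is null for $\mu\otimes\nu$, so $\pi^\perp$ is the singular part of $\pi$. Its first marginal is determined by $p$. Hence $\pi$ is unique.

\textbf{Step 2: The case $d>2\alpha$.} For $\xi\in\R^d$ let $u(\xi)$ minimize $f(u)+\frac12|u-\xi|^2$. Given $x,y$, put $u=u(x+y)$ and $v=x+y-u\in\partial f(u)$. Add the inequalities $f(x)\ge f(u)+v\cdot(x-u)$ and $f^*(y)\ge f^*(v)+u\cdot(y-v)$, and use $f(u)+f^*(v)=u\cdot v$. This gives
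\begin{equation}\label{eq:carlier}
\Delta(x,y)\ge-(x-u)\cdot(y-v)=|x-u(x+y)|^2 .
\end{equation}
Changing variables to $(x,\xi)=(x,x+y)$ and using the bounds on the densities, we find
\[
\iint\lambda\,\Delta^{-\alpha}\,d\mu\,d\nu\le C\int_{\D+\D}\int_{\D}|x-u(\xi)|^{-2\alpha}\,dx\,d\xi\le C,
\]
where $C$ does not depend on $f$.

Let $R(x)=\delta^\alpha\int\lambda\,\Delta^{-\alpha}\,d\nu$, so that $\int R\,d\mu\le C\delta^\alpha$. By \eqref{eq:pfrechet}, the first marginal of $p\,m$ is at most $R(x)A$. The first marginal of $P$ is $rA$. By Jensen's inequality,
\[
P^\perp(\Omega)\ge\int(r-R(x))_+\,dA\ge\int(r-C\delta^\alpha)_+\,\rho_k(dr)>0 .
\]

\textbf{Step 3: The case $d\le2\alpha$.} Suppose that $P^\perp\ne0$. For large $R$, it gives positive mass to the set where $r,s\le R$ and $d\nu/dy\ge1/R$. Let $\sigma$ be the projection on $(x,y)$ of this part of $P^\perp$, and put
\[
E=\{y\in\supp\nu:\ b(y,R)=0,\ d\nu/dy\ge1/R\}.
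\]
For $\sigma$-almost every $(x,y)$ we have $a(x,R)=0$, $y\in E$ and $\Delta(x,y)=0$.

The marginals of $\sigma$ are absolutely continuous. So for $\sigma$-almost every $(x,y)$, the point $y$ is also a Lebesgue density point of $E$ and an interior point of $\{f^*<\infty\}$, and $f^*$ is twice differentiable at $y$ by Alexandrov's theorem. Then $x=\nabla f^*(y)$, and for $y'$ in a small ball $O$ around $y$,
\[
\Delta(x,y')=f^*(y')-f^*(y)-x\cdot(y'-y)\le C|y'-y|^2 .
\]
For $r\ge R$, we keep only $y'\in E\cap O$ and $s\ge R$ in the integral and use \eqref{eq:pfrechet}:
\[
\int\lambda\,p\,dB\ge c\int_{E\cap O}|y'-y|^{-2\alpha}\,dy'=\infty .
\]
The divergence holds because $2\alpha\ge d$ and $E$ fills at least half of every small dyadic annulus around $y$. This happens for a set of $x$ of positive $\mu$-measure. It contradicts the marginal constraint, which requires $\int\lambda\,p\,dB\le r$ almost everywhere. \qed

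\section{The homogeneous example}\label{sec:example}

Take $g=0$ and $\lambda=k=1$ in \eqref{eq:basic}. Averaging a lifted plan over $x$ and $y$ does not increase its energy. Theorem \ref{thm:gamma} therefore says that the limiting cost per user is the value of the quadratic program
\[
\min\Big\{\frac12\iint p(r,s)^2e^{-r-s}\,dr\,ds\ :\ p\ge0,\ \int p(r,s)e^{-s}\,ds=r,\ \int p(r,s)e^{-r}\,dr=s\Big\}.
\]
The product $p=rs$ is feasible and gives the upper bound $2$.

To find the optimum, let $\phi(r)=\psi(r)=\log(e^r-1)$. Under $\rho_1$ this function has the logistic law, and
\[
\int(t+\psi(s))_+e^{-s}\,ds=\log(1+e^t).
\]
So $p=(\phi+\psi)_+$ is feasible, and by \eqref{eq:gap} it is optimal. The logistic law is symmetric with variance $\pi^2/3$. The minimum is thus one quarter of the variance of $\phi+\psi$, that is, $\pi^2/6$. This recovers Aldous's limit, in probability, as the value of a quadratically regularized transport problem on the half-line.

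\end{document}
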